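# The Cost of Updating the FINGER Entropy Proxy Online: Lower Bounds, Algorithms, and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

FINGER (Chen et al., 2019) offers two proxies for the von Neumann graph entropy. The more accurate one, $\widehat H$, uses the largest Laplacian eigenvalue and is recomputed for every graph. The online one uses the largest nodal strength and can differ from $\widehat H$ by up to $\ln 2$. We show that reducing this discrepancy to $\varepsilon$ costs $\exp(\Theta(1/\sqrt\varepsilon))$ on large graphs, in two models.

First, a rule that updates $\widehat H$ from a $\sigma$-bit summary and $q$ probes of an $n$-node graph needs $q=\exp(\Omega(1/\sqrt\varepsilon))$ unless $\sigma q^{1+\delta}=\Omega(n)$, for any fixed $\delta>0$. For one batch of insertions, $\exp(O(1/\sqrt\varepsilon))$ probes per changed node suffice. Second, an algorithm with unlimited memory that explicitly maintains an approximate top eigenvector must write $\Omega(\min\{\exp(\Omega(1/\sqrt\varepsilon)),\,n/\log n\})$ entries per update, and the exponential term is again tight. Both lower bounds are unconditional and hold for unweighted graphs of degree at most 21.

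We also maintain $\widehat H$ and such a vector under insertions and deletions in $(\log n)^{O(1/\sqrt\varepsilon)}$ amortized time. This algorithm is randomized and assumes an oblivious sequence with polynomially bounded length and weights. For such sequences, maintaining the vector takes $n^{o(1)}$ time exactly when $\varepsilon\log^2 n\to\infty$.

## 1. Introduction

The von Neumann graph entropy (VNGE) is the Shannon entropy of the trace-normalized Laplacian spectrum. It is used to compare snapshots of evolving networks, where computing a full spectrum after each change is too slow. Chen et al. (2019) addressed this with two proxies. FINGER-$\widehat H$ depends on the largest eigenvalue and is obtained by power iteration. Because that eigenvalue is difficult to update online, FINGER-$\widetilde H$ replaces it by twice the largest nodal strength.

The replacement has a measurable price. In their English Wikipedia experiment, the distance based on $\widehat H$ has correlation 0.90 with the anomaly proxy and takes 604 seconds. The distance based on $\widetilde H$ has correlation 0.56 and takes 14 seconds. This paper asks how closely an incremental method can follow $\widehat H$.

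**Contributions.** We identify the dependence on the accuracy $\varepsilon$ in two models.

- FINGER's update keeps a few numbers and inspects the graph near the change. We prove that every rule with a short summary needs $\exp(\Omega(1/\sqrt\varepsilon))$ probes on large graphs, even after only 32 insertions (Theorem 1). A rule that stores four numbers matches this for one batch of insertions (Theorem 2).
- Power iteration produces a vector that certifies its estimate. Maintaining such a vector explicitly on large unweighted graphs of bounded degree costs $\exp(\Theta(1/\sqrt\varepsilon))$ writes per update, however much memory is available (Theorems 3 and 4).
- For oblivious sequences with polynomially bounded length and weights, we maintain $\widehat H$ to any fixed accuracy in polylogarithmic amortized time (Theorem 5). The time stays subpolynomial down to the threshold $\varepsilon\asymp1/\log^2n$ imposed by Theorem 3.

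These results concern the proxy $\widehat H$. They are not lower bounds for the VNGE itself.

**Related Work.** Later work on VNGE includes other quadratic approximations (Choi et al., 2018), stochastic Lanczos quadrature (Tsitsulin et al., 2020), and the entropy of the degree distribution (Liu et al., 2021).

For the largest eigenvalue, Adil and Saranurak (2024) obtain polylogarithmic update time when the matrix only decreases. For arbitrary entry updates, the bound they report is $O(n^{1.407}/\mathrm{poly}(\varepsilon))$, via van den Brand et al. (2019). For Laplacians, power iteration on a dynamic sparsifier (Abraham et al., 2016) costs about $n$ per update. To our knowledge, neither a polylogarithmic fully dynamic bound for this eigenvalue nor the tight bounds above were known.

The closest lower bound is that of Montanaro and Shao (2024), who combine Forrelation with a clock construction (see Kitaev et al., 2002) to show that entries of matrix functions need exponentially many queries. We borrow that combination. Here it must be realized in an unweighted Laplacian, be triggered by a constant number of insertions, and withstand preprocessing.

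The upper bounds use the IMS localization formula (Cycon et al., 1987), the push procedure of Andersen et al. (2006), and rebuilding in the style of Bentley and Saxe (1980). Slicing a vector by magnitude, as in Lemma 3, is also a familiar device (e.g., Bilu and Linial, 2006).

## 2. Online $\widehat H$: Theory and Algorithms

### 2.1 Background and Preliminaries

Let $G$ be a nonempty undirected graph on $n$ nodes with nonnegative weight matrix $\mathbf W$ and Laplacian $\mathbf L$. Write $s_{\max}$ for the largest nodal strength (weighted degree), $\mu=\|\mathbf L\|$ for the largest eigenvalue, and $\mathbf L[B]$ for the principal submatrix on a node set $B$. With $c=1/\operatorname{tr}\mathbf L$ and $Q=1-c^2\operatorname{tr}\mathbf L^2\in[0,1]$, the proxies are

$$\widehat H=-Q\ln(c\mu),\qquad \widetilde H=-Q\ln(2cs_{\max}).$$

Since $s_{\max}\le\mu\le2s_{\max}$, they differ by at most $\ln2$. A change $\Delta G$ touching $\Delta n$ nodes produces the graph $G\oplus\Delta G$. Both $Q$ and $c$ can be updated exactly in time linear in the change (Chen et al., 2019, Theorem 2). Hence an estimate of $\mu$ within a factor $e^{\pm\varepsilon}$ gives $\widehat H$ within $\pm\varepsilon$. Throughout, $0<\varepsilon<1$.

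**Summary model.** For $\sigma,q\ge2$, a *$(\sigma,q)$-rule* has two stages that share random coins. The first reads all of $G$ and stores $\sigma$ bits. The second receives these bits and $\Delta G$, and adaptively probes at most $q$ nodes of $G$. A probe reveals all edges at a node, with their weights. The rule has *error $\varepsilon$* if, on every input, its output is within $\varepsilon$ of $\widehat H(G\oplus\Delta G)$ with probability at least $2/3$. Computation is free.

**Witness model.** An *$\varepsilon$-witness* is a vector $x\neq0$ with $x^\top\mathbf Lx\ge(1-\varepsilon)\mu\|x\|^2$. The graph starts with no edges and undergoes single edge insertions and deletions. The algorithm has any number of node-indexed arrays, initially zero. After each update that leaves the graph nonempty, it must name an array holding an $\varepsilon$-witness. A *write* changes one entry of one array. Switching between arrays is free, as are all other memory and computation.

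All proofs appear in the supplementary material.

### 2.2 Graphs Whose Largest Eigenvalue Encodes a Circuit

A *layer* is an $N\times N$ orthogonal matrix with four nonzero entries, each $\pm\frac12$, in every row and column. Given layers $\mathbf U_1,\dots,\mathbf U_{T-1}$ with $T\ge2$, put $\mathbf P_1=\mathbf I$ and $\mathbf P_t=\mathbf U_{t-1}\cdots\mathbf U_1$.

Define an unweighted graph $\Gamma$ on the nodes

$$(t,i,\xi,\ell)\in[T]\times[N]\times\{\pm1\}\times\mathbb Z_{16}.$$

The 32 nodes sharing $(t,i)$ form a *cell*. There are two kinds of edges.

- Within a cell, join $(t,i,+1,\ell)$ to $(t,i,-1,\ell+j)$. Here $0\le j\le12$ if $1<t<T$, and $0\le j\le14$ if $t\in\{1,T\}$.
- For each nonzero entry $\mathbf U_t[j,i]$, join $(t,i,\xi,\ell)$ to $(t+1,\,j,\,-\xi\operatorname{sgn}\mathbf U_t[j,i],\,\ell)$ for all $\xi,\ell$.

The batch $\Delta_a$ inserts the 32 edges that complete the cells $(1,a)$ and $(T,a)$ to copies of $K_{16,16}$. All degrees are at most 21, before and after the batch.

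**Lemma 1** (Spectrum of $\Gamma$). *The graph $\Gamma$ has $\mu=34+4\cos\frac{\pi}{T+1}$. Let $\Phi=\mathbf P_T[a,a]$. Then $\Gamma\oplus\Delta_a$ has $\mu=\mu_T(|\Phi|)\le38$, for a function $\mu_T$ that depends only on $T$ and satisfies*

$$\mu_T(\phi)-\mu_T(\phi')\ge\frac{2(\phi-\phi')}{3T^2}\qquad(0\le\phi'\le\phi\le1).$$

*If $\Phi=1$, then $\mu=38$, with unit eigenvector $\psi_a(t,i,\xi,\ell)=\xi\,\mathbf P_t[i,a]/\sqrt{32T}$. All other eigenvalues, counted with multiplicity, are then at most $38-2/T^2$.*

Before the batch, $Q$, $c$, $s_{\max}$ and $\mu$ reveal nothing about the layers. Afterwards, $\mu$ encodes the magnitude of one entry of their product at scale $1/T^2$. That entry can depend on exponentially many edges in $T$.

### 2.3 Updating $\widehat H$ Using a Summary and Probes

**Theorem 1** (Lower bound on probes). *For every $\delta>0$ there is $\gamma>0$ with the following property. Suppose a $(\sigma,q)$-rule has error $\varepsilon$ for batches of 32 insertions into unweighted $n$-node graphs whose degrees stay at most 21. Then*

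$$q\ge e^{\gamma/\sqrt\varepsilon}\qquad\text{or}\qquad\sigma q^{1+\delta}\ge\gamma n.$$

In particular, a rule with $O(1)$ probes per changed node and a summary of $o(n)$ bits has error bounded away from zero. FINGER's update is such a rule, so its $\ln2$ can be improved by only a constant factor at that cost. At the other extreme, if $\varepsilon\le\gamma^2/\ln^2n$, a rule with a polylogarithmic summary needs $n^{1/(1+\delta)-o(1)}$ probes.

The matching upper bound separates a vector into a part near the change and a part that avoids it.

**Lemma 2** (Local splitting). *Suppose $s_{\max}\le1$. Let $X$ be a node set, $r\ge1$, $0<\beta\le\frac14$, and $\eta=(4r)^{-1/(2\beta)}$. A deterministic procedure makes at most $4|X|/\eta$ probes, and the set $B$ of probed nodes has the following property. For every vector $z$ there are vectors $y,z'$ such that*

$$\operatorname{supp}y\subseteq B\cap\operatorname{supp}z,\qquad\operatorname{supp}z'\subseteq\operatorname{supp}z\setminus X,\qquad\|y\|^2+\|z'\|^2=\|z\|^2,$$

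$$z^\top\mathbf Lz\le y^\top\mathbf Ly+z'^\top\mathbf Lz'+67\beta^2\left(\|y\|^2+\|z\|^2/r\right).$$

The size of $B$ does not depend on the degrees. Moreover, splitting the remainder $z'$ repeatedly, $r$ times in all, loses at most $134\beta^2\|z\|^2$ in total. Section 2.5 relies on this.

**Theorem 2** (Upper bound on probes). *Suppose $\Delta G$ only inserts edges or increases weights. Given $Q,c,s_{\max},\mu$ for $G$, a deterministic rule computes $\widehat H(G\oplus\Delta G)$ within $\varepsilon$ using $\Delta n\cdot e^{O(1/\sqrt\varepsilon)}$ probes. For unweighted graphs, a summary of $O(\log(n/\varepsilon))$ bits suffices.*

**Corollary 1** (Optimal error). *Fix $0<\alpha<1$ and a large enough constant $C$. Let $n$ be large, $C\log n\le\sigma\le n^{1-\alpha}$, and $C\le q\le n^{\alpha/2}$. On the inputs of Theorem 1, the best error of a $(\sigma,q)$-rule is $\Theta(1/\log^2q)$.*

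### 2.4 Maintaining an Explicit Witness

A bound on probes must restrict memory, since a large summary can store the whole graph. The next bound allows any amount of memory, but requires the algorithm to supply a vector.

**Theorem 3** (Lower bound on writes). *There is $\gamma>0$ such that, for all $\varepsilon$ and $n\ge2$, some fixed update sequence on unweighted graphs of degree at most 21 forces every correct run in the witness model to average at least*

$$\gamma\min\{e^{\gamma/\sqrt\varepsilon},\ n/\log n\}$$

*writes per update.*

Trivially, $n$ writes per update suffice. The exponential term is also tight, because some witness is spread evenly enough to survive many deletions.

**Lemma 3** (Flat witnesses). *Every nonempty graph has an $(\varepsilon/2)$-witness $y$, supported on non-isolated nodes, with*

$$|\operatorname{supp}y|\cdot\|y\|_\infty^2\le4e^{4\pi/\sqrt\varepsilon}\|y\|^2.$$

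**Theorem 4** (Upper bound on writes). *If edge weights are at least 1 and strengths never exceed $s^*$, a deterministic algorithm maintains an $\varepsilon$-witness with $e^{O(1/\sqrt\varepsilon)}\log(2s^*)$ amortized writes per update.*

### 2.5 A Fast Algorithm for Insertions and Deletions

Theorem 4 does not bound the time needed to find the witnesses. Algorithm 1 finds them by keeping $r+1$ snapshots of different ages. Each snapshot receives only deletions until it is rebuilt. Lemma 2 shows that one of them always has an eigenvalue close to $\mu$.

> **Algorithm 1** Online largest eigenvalue (one weight scale)
>
> **Input:** edge updates that keep $s_{\max}\le1$, and parameters $r,\beta$.
>
> Set $b=\lceil n^{1/r}\rceil$. For $0\le i\le r$, set $t_i=0$ and let $B_i$ and $\mathbf M_i$ be empty. At update $t$:
>
> 1. If an edge is deleted, remove its contribution from every $\mathbf M_i$ that contains it.
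> 2. For $i=r,\dots,0$ with $b^i\mid t$, rebuild level $i$:
>    - If $i=r$, let $B_i$ be the set of non-isolated nodes.
>    - If $i<r$, let $X_i$ be the endpoints of updates $t_{i+1}+1,\dots,t$, and obtain $B_i$ from $X_i$ by Lemma 2.
>    - Set $t_i=t$ and $\mathbf M_i=\mathbf L[B_i]$.
> 3. **Output** an estimate of $\max_i\|\mathbf M_i\|$ and its vector, using a deletion-only power method on each $\mathbf M_i$.

**Theorem 5** (Online $\widehat H$). *Consider $n^{O(1)}$ edge insertions and deletions, fixed in advance, starting with no edges and with weights in $[1,n^{O(1)}]$. Let $\varepsilon\ge1/n$, and let $r$ be an integer with $1\le r\le\lceil\log_2n\rceil$. With probability at least $1-1/n$, a randomized algorithm maintains an $\varepsilon$-witness and $\widehat H$ within $\varepsilon$ at all times, in amortized update time*

$$n^{1/r}\,(4r)^{O(1/\sqrt\varepsilon)}\log^{O(1)}n.$$

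*Real arithmetic and Gaussian sampling have unit cost.*

The choice $r=\lceil\log_2n\rceil$ gives $(\log n)^{O(1/\sqrt\varepsilon)}$. No degree bound is needed.

**Corollary 2** (Sharp threshold). *For the sequences of Theorem 5, an $\varepsilon(n)$-witness can be maintained explicitly in $n^{o(1)}$ amortized time if and only if $\varepsilon(n)\log^2n\to\infty$.*

## 3. Application

FINGER-JSdist (Fast) is the square root of $\widehat H(\overline G)-\frac12[\widehat H(G_t)+\widehat H(G_{t+1})]$, where $\overline G$ averages two consecutive snapshots. Doubling all weights leaves $\widehat H$ unchanged, and a weight change is one deletion followed by one insertion. We can therefore apply Theorem 5 to the sequence $G_t,\overline G,G_{t+1},\dots$.

Under the assumptions of that theorem, this computes the expression under the root within $2\varepsilon$, in $(\log n)^{O(1/\sqrt\varepsilon)}$ amortized time per changed edge. The guarantee is additive, so it does not resolve values below $\varepsilon$. The constants are large, and we report no experiments.

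## 4. Conclusion

The eigenvalue that FINGER drops for online use can be restored to any fixed accuracy. In the summary and witness models, the cost grows as $\exp(\Theta(1/\sqrt\varepsilon))$ and becomes polynomial in $n$ at $\varepsilon\asymp1/\log^2n$.

Two questions remain open. Our lower bounds do not cover algorithms that both have linear memory and output only the value. We also do not know whether the factor $(4r)^{O(1/\sqrt\varepsilon)}$ in the running time can be reduced to $e^{O(1/\sqrt\varepsilon)}$.

# Supplementary Material

## A. Proof of Lemma 1

Let $\mathcal F$ be the space of vectors of the form $x(t,i,\xi,\ell)=\xi f_t(i)$. An edge inside a cell contributes $2\xi f_t(i)$ to $\mathbf Lx$ at the node $(t,i,\xi,\ell)$. An edge to the cell $(t+1,j)$ contributes $\xi\big(f_t(i)+2\mathbf U_t[j,i]f_{t+1}(j)\big)$, and edges to column $t-1$ behave symmetrically. Since $2\cdot13+8=2\cdot15+4=34$, the Laplacian of $\Gamma$ preserves $\mathcal F$ and acts by

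$$f_t\mapsto34f_t+2\mathbf U_{t-1}f_{t-1}+2\mathbf U_t^\top f_{t+1},$$

with out-of-range terms omitted. The batch preserves $\mathcal F$ and adds 2 to the diagonal at $(1,a)$ and $(T,a)$.

Substitute $f_t=\mathbf P_tg_t$, and let $\mathbf A$ be the adjacency matrix of the $T$-node path. Before the batch, the operator is $34\mathbf I+2\mathbf A\otimes\mathbf I$. Afterwards it is $34\mathbf I+2\mathbf K$, where

$$\mathbf K=\mathbf A\otimes\mathbf I+\mathbf Y\mathbf Y^\top,\qquad\mathbf Y=[\,e_1\otimes e_a,\ \ e_T\otimes\mathbf P_T^\top e_a\,].$$

By symmetry of $\mathbf L$, the space $\mathcal F^\perp$ is also invariant. Each cell is a subgraph of $K_{16,16}$, whose Laplacian has norm 16 on vectors orthogonal to its side vector $\xi$. The edges between cells have degree at most 8, so their Laplacian has norm at most 16. Thus all eigenvalues on $\mathcal F^\perp$ are at most 32.

The eigenvalues of $\mathbf A$ are $2\cos\frac{\pi j}{T+1}$ for $1\le j\le T$, which proves the first claim. Also,

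$$\mathbf K\preceq(\mathbf A+e_1e_1^\top+e_Te_T^\top)\otimes\mathbf I\preceq2\mathbf I,$$

because the matrix in parentheses is $2\mathbf I$ minus the Laplacian of the path. Hence $\mu\le38$.

For $0<\theta<\frac\pi{T+1}$, the matrix $\mathbf R=(2\cos\theta\,\mathbf I-\mathbf A)^{-1}$ is positive definite, and

$$\mathbf R_{11}=\mathbf R_{TT}=\frac{\sin T\theta}{\sin(T+1)\theta},\qquad\mathbf R_{1T}=\frac{\sin\theta}{\sin(T+1)\theta}.$$

By Schur complements, $\mathbf K$ has an eigenvalue at least $2\cos\theta$ exactly when $\|\mathbf Y^\top(\mathbf R\otimes\mathbf I)\mathbf Y\|=\mathbf R_{11}+|\Phi|\mathbf R_{1T}\ge1$. This is equivalent to

$$|\Phi|\ge\varphi(\theta):=\cos T\theta-\tan(\theta/2)\sin T\theta=\frac{\cos((T+\frac12)\theta)}{\cos(\theta/2)}.$$

On $[0,\frac\pi{2T+1}]$, the function $\varphi$ decreases strictly from 1 to 0. Therefore $\mu_T(\phi)=34+4\cos\varphi^{-1}(\phi)$. On the same interval,

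$$|\varphi'(\theta)|=T\sin T\theta+\tfrac12\sec^2(\theta/2)\sin T\theta+T\tan(\theta/2)\cos T\theta\le3T^2\theta\le6T^2\sin\theta.$$

So $\mu_T'=4\sin\theta/|\varphi'(\theta)|\ge2/(3T^2)$.

If $\Phi=1$, then $\mathbf P_T^\top e_a=e_a$. In this case $\mathbf K$ is the direct sum of $\mathbf A+e_1e_1^\top+e_Te_T^\top$ and $N-1$ copies of $\mathbf A$. The first summand has eigenvalues $2\cos\frac{\pi j}T$ for $0\le j<T$. Its top eigenvector is constant, which gives $\psi_a$. Every other eigenvalue of the Laplacian is at most

$$34+4\cos\tfrac\pi{T+1}\le38-\tfrac8{(T+1)^2}\le38-\tfrac2{T^2}.\qquad\blacksquare$$

## B. Proof of Theorem 1

Let $\mathbf F$ be the orthogonal Walsh–Hadamard matrix of order $N$. For $z=(z_1,\dots,z_k)\in\{\pm1\}^{kN}$, put $\mathbf Z_j=\operatorname{diag}(z_j)$. The $k$-fold Forrelation of Aaronson and Ambainis (2018) is

$$\operatorname{forr}(z)=(\mathbf F\mathbf Z_k\mathbf F\cdots\mathbf F\mathbf Z_1\mathbf F)[1,1].$$

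We use two published results.

**(F1)** (Bansal and Sinha, 2021, Corollary 1.4.) Fix $k\ge2$ and $\kappa=2^{-5k}$. Distinguishing $\operatorname{forr}(z)\ge\kappa$ from $|\operatorname{forr}(z)|\le\kappa/2$ with error at most $1/3$ requires $\Omega_k((N/\log N)^{1-1/k})$ randomized queries to $z$.

**(F2)** (Drucker, 2012, Theorem 1.1, with error $1/3$ and $\alpha=1$.) Suppose every $R$-query algorithm computes a Boolean function with probability at most $2/3$ under an input distribution $\nu$. Then every $(Rg/3)$-query algorithm solves $g$ independent instances from $\nu$ with probability at most $(2^{1/3}\cdot\frac23)^g\le2^{-g/4}$.

**Parameters.** Fix $k$ with $k/(k-1)<1+\delta$. Let $C$ be an odd constant such that a majority of $C$ independent trials reduces error $1/3$ to $1/200$. Let $N=4^d$, with $d\ge1$, be the smallest such size for which the problem in (F1) needs more than $R=15Cq$ queries. Put $T=(k+1)d+1$. By (F1),

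$$T=O_\delta(\log q),\qquad NT=O_\delta(q^{1+\delta}).$$

The minimax theorem gives a distribution $\nu$ on promised inputs that satisfies the hypothesis of (F2).

If $\varepsilon\ge\kappa/(456T^2)$, then $\log q=\Omega_\delta(1/\sqrt\varepsilon)$, which is the first alternative. Assume from now on that $\varepsilon<\kappa/(456T^2)$.

**The graph.** Write $\mathbf F=\mathbf F_d\cdots\mathbf F_1$, where $\mathbf F_j$ applies the orthogonal Walsh–Hadamard matrix of order 4 to the $j$th base-4 digit. Each $\mathbf F_j$ is a layer. Absorbing each $\mathbf Z_j$ into the layer applied after it gives $T-1$ layers with $\mathbf P_T[1,1]=\operatorname{forr}(z)$. Call the resulting graph $\Gamma(z)$. A probe reveals one column of a layer and one row of the previous layer, so five queries to $z$ simulate it.

Let $g=\lfloor n/(32NT)\rfloor$. If $g=0$, the second alternative holds. Otherwise draw $z^1,\dots,z^g$ independently from $\nu$. Let $G$ be the disjoint union of the graphs $\Gamma(z^j)$, padded with isolated nodes.

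Apply $\Delta_1$ to copy $j$. All copies had the same largest eigenvalue, and insertions cannot lower it. Hence the new graph has $\mu=\mu_T(|\operatorname{forr}(z^j)|)$. Its degrees, and therefore $Q$ and $c$, do not depend on the inputs. Moreover $Q\ge1-c\mu\ge\frac12$. By Lemma 1, the values of $\widehat H$ in the two cases of (F1) are separated by at least

$$\frac12\cdot\frac1{38}\cdot\frac\kappa{3T^2}=\frac\kappa{228T^2}>2\varepsilon.$$

So the rule decides instance $j$ with probability at least $2/3$, from a summary that does not depend on $j$.

**Removing the summary.** Take $C$ independent summaries of $G$ and decide each instance by majority. This uses at most $5Cqg=Rg/3$ queries. By Markov's inequality, with probability at least $1/2$ at most $g/100$ answers are wrong. There are at most $2^{g/12}$ subsets of $[g]$ of size at most $g/100$.

Now consider an algorithm that guesses the $C\sigma$ summary bits, runs these second stages with a cap of $q$ probes each, and flips its answers on a guessed subset of that size. It solves all $g$ instances with probability at least $2^{-1-C\sigma-g/12}$. By (F2), $g\le6(1+C\sigma)$. Therefore

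$$n<32NT(g+1)=O_\delta(\sigma q^{1+\delta}).\qquad\blacksquare$$

## C. Proof of Lemma 2

We first record the IMS formula. Suppose $\sum_j\chi_j(u)^2=1$ on $\operatorname{supp}z$, and let $\chi_jz$ denote the entrywise product. Expanding both sides shows that

$$z^\top\mathbf Lz=\sum_j(\chi_jz)^\top\mathbf L(\chi_jz)-\sum_{\text{edges }uv}w_{uv}z_uz_v\sum_j\big(\chi_j(u)-\chi_j(v)\big)^2.\tag{S1}$$

**The set $B$.** Define $h=\sum_{j\ge0}(\mathbf W/2)^j\mathbf 1_X$. Then $h\ge1$ on $X$, and $\mathbf Wh\le2h$ entrywise.

Start with $p=0$ and $\rho=\mathbf 1_X$. While some node $u$ has $\rho(u)\ge\eta/2$, probe $u$, add $\rho(u)$ to $p(u)$, add $w_{uv}\rho(u)/2$ to $\rho(v)$ for each neighbor $v$, and set $\rho(u)=0$. These steps preserve the identity $h=p+\sum_j(\mathbf W/2)^j\rho$. Each lowers $\|\rho\|_1$ by at least $\eta/4$, so there are at most $4|X|/\eta$ of them. At termination, $h\le2\|\rho\|_\infty<\eta$ outside $B$.

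**The splitting.** Since $\eta^\beta=(4r)^{-1/2}\le\frac12$, the number $\eta_1=(\eta^\beta+\frac12)^{1/\beta}$ is at most 1. Let $\bar h$ be $h$ clamped to $[\eta,\eta_1]$, and set

$$\theta=\pi(\bar h^\beta-\eta^\beta)\in[0,\pi/2],\qquad y=z\sin\theta,\qquad z'=z\cos\theta.$$

We have $\theta=\pi/2$ on $X$ and $\theta=0$ outside $B$. This gives the claims about supports and norms. By (S1), it remains to bound

$$E=\sum_{\text{edges }uv}w_{uv}|z_uz_v|\,(\theta_u-\theta_v)^2.$$

Put $\zeta=\bar h^\beta z$. Orient an edge so that $a=\bar h_v/\bar h_u\ge1$. Then $0\le\theta_v-\theta_u\le\pi\beta\,\bar h_v^\beta\ln a$. Also $a^\beta\ln^2a\le9\sqrt a$, because $\beta\le\frac14$ and $\max_{a\ge1}a^{-1/4}\ln^2a=64/e^2$. Hence

$$|z_uz_v|(\theta_u-\theta_v)^2\le9\pi^2\beta^2\sqrt a\,|\zeta_u\zeta_v|\le\tfrac92\pi^2\beta^2\,(a\zeta_u^2+\zeta_v^2).$$

Whenever $\bar h_v>\bar h_u$, clamping gives $\bar h_v\le h_v$ and $\bar h_u\ge h_u$. Using $\mathbf Wh\le2h$ for these neighbors and $s_{\max}\le1$ for the others, we obtain

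$$\sum_vw_{uv}\max\{1,\bar h_v/\bar h_u\}\le3\qquad\text{for every }u.$$

Thus $E\le\frac{27}2\pi^2\beta^2\|\zeta\|^2$. Finally, $\bar h^\beta=\theta/\pi+\eta^\beta\le\frac12\sin\theta+(4r)^{-1/2}$, so $\|\zeta\|^2\le\frac12(\|y\|^2+\|z\|^2/r)$. The lemma follows from $27\pi^2/4<67$. $\blacksquare$

## D. Proofs of Theorem 2 and Corollary 1

Let $\mathbf L'$, $\mu'$ and $s'_{\max}$ refer to $G\oplus\Delta G$, and let $X$ be the set of changed nodes. Probing $X$ gives the new $Q$ and $c$. It also gives $s'_{\max}$, since no strength decreases.

Apply Lemma 2 to $\mathbf L'/s'_{\max}$ with $r=1$ and $\beta=\sqrt{\varepsilon/536}$. Each probe of the new graph needs one probe of $G$, so this takes at most $4\Delta n\,2^{1/\beta}$ probes and reveals $\mathbf L'[B]$. Put

$$m=\max\{\mu,\|\mathbf L'[B]\|\}.$$

Since $\mathbf L\preceq\mathbf L'$, we have $m\le\mu'$. Conversely, split a top unit eigenvector of $\mathbf L'$. The part $z'$ avoids $X$, so $z'^\top\mathbf L'z'=z'^\top\mathbf Lz'$. Hence

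$$\mu'\le m+134\beta^2s'_{\max}\le m+\varepsilon\mu'/4.$$

Thus $|\ln(m/\mu')|\le\varepsilon/2$, and the rule uses $m$ in place of $\mu'$. Storing $\mu$ only within a factor $e^{\pm\varepsilon/2}$ keeps the total error at most $\varepsilon$. For unweighted graphs this takes $O(\log(n/\varepsilon))$ bits, and $\operatorname{tr}\mathbf L$, $\operatorname{tr}\mathbf L^2$ and $s_{\max}$ are integers of $O(\log n)$ bits. This proves Theorem 2.

For Corollary 1, take $\delta=\frac12$ in Theorem 1. Then $\sigma q^{3/2}\le n^{1-\alpha/4}<\gamma n$, so $\varepsilon\ge\gamma^2/\ln^2q$. Theorem 2 with $\Delta n\le64$ gives the matching upper bound. $\blacksquare$

## E. Proof of Theorem 3

Let $N=4^d$, $T=4d+1$ and $n_0=32NT$. Choose the largest $d\ge1$ with $n_0\le n$ and $1900\,T^2\varepsilon\le1$. If there is none, then $n$ or $1/\varepsilon$ is bounded by a constant. A single insertion forces a write, which proves the theorem in that case for small $\gamma$.

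Use the layers $\mathbf F_1,\dots,\mathbf F_d$, then $2d$ copies of $\mathbf F_1$, then $\mathbf F_1,\dots,\mathbf F_d$ again. These matrices are commuting involutions, so $\mathbf P_T=\mathbf I$. The update sequence builds $\Gamma$ and then, for each $a\in[N]$ in turn, inserts and deletes $\Delta_a$. Its length is at most $\frac{21}2n_0+64N\le11n_0$.

For $d+1\le t\le3d+1$, the matrix $\mathbf P_t$ is $\mathbf F$ or $\mathbf F_1\mathbf F$, so its entries have magnitude at most $2/\sqrt N$. Let $\omega_a$ be the restriction of $\psi_a$ to these columns, scaled to unit length. Since each $\mathbf P_t$ is orthogonal,

$$\langle\psi_a,\omega_a\rangle\ge1/\sqrt2,\qquad\langle\psi_a,\omega_{a'}\rangle=0\quad(a'\ne a),\qquad\|\omega_a\|_\infty\le\sqrt{8/n_0}.$$

Let $x$ be a unit $\varepsilon$-witness for $\Gamma\oplus\Delta_a$. By Lemma 1, its component orthogonal to $\psi_a$ has squared norm at most $19T^2\varepsilon\le0.01$. Therefore

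$$|\langle x,\omega_a\rangle|\ge0.6,\qquad|\langle x,\omega_{a'}\rangle|\le0.1\quad(a'\neq a).$$

Now let $y$ be a witness for $a$, and let $y'$ be zero or a witness for some $a'\neq a$. By symmetry, assume $\|y'\|\le\|y\|$. If the two vectors differ in $D$ entries, then

$$\tfrac12\|y\|\le|\langle y-y',\omega_a\rangle|\le2\|y\|\sqrt{8D/n_0}.$$

So $D\ge n_0/128$.

Consider the $N$ moments at which a batch has just been fully inserted. The array named at such a moment has received at least $n_0/128$ writes since the previous such moment at which it was named, or since the start. These sets of writes are disjoint. The average is therefore at least $N/1408$ writes per update. Maximality of $d$ gives $N=\Omega(\min\{e^{\gamma/\sqrt\varepsilon},n/\log n\})$ for an absolute constant $\gamma>0$. $\blacksquare$

## F. Proof of Lemma 3

Let $x$ be a top unit eigenvector. It vanishes on isolated nodes. Put $R=\pi/\sqrt\varepsilon$, and let $a_u=\ln|x_u|/R$ on $\operatorname{supp}x$. For $j\in\mathbb Z$, define

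$$V_j=\{u:|a_u-j|<1\},\qquad\chi_j(u)=\mathbf 1_{V_j}(u)\cos\big(\tfrac\pi2(a_u-j)\big).$$

The vector $(\chi_j(u))_j$ has unit length and moves at speed $\pi/2$ as a function of $a_u$. The inequality between the geometric and logarithmic means gives $|x_ux_v|\ln^2|x_u/x_v|\le x_u^2+x_v^2$. So the last term of (S1) has magnitude at most $\pi^2s_{\max}/(4R^2)\le\varepsilon\mu/4$.

Let $y_j=\chi_jx$ and $m_j=\sum_{u\in V_j}x_u^2$. Then $\sum_j\|y_j\|^2=1$ and $\sum_jm_j\le2$, so

$$\sum_j\Big[y_j^\top\mathbf Ly_j-(1-\tfrac\varepsilon2)\mu\|y_j\|^2-\tfrac\varepsilon8\mu m_j\Big]\ge0.$$

Choose $j$ with $V_j\ne\emptyset$ whose term is nonnegative. Since $y_j^\top\mathbf Ly_j\le\mu\|y_j\|^2$, we get $\|y_j\|^2\ge m_j/4>0$. Hence $y_j$ is an $(\varepsilon/2)$-witness. Finally, $m_j\ge|V_j|e^{2R(j-1)}$ and $\|y_j\|_\infty^2\le e^{2R(j+1)}$, which give the stated bound. $\blacksquare$

## G. Proof of Theorem 4

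Assign one array to each interval $[(1+\varepsilon/4)^j,(1+\varepsilon/4)^{j+1})$. Since $2\le\mu\le2s^*$, only $O(\varepsilon^{-1}\log(2s^*))$ arrays are used. After an update, name the array whose interval contains $\mu$. If it does not hold an $\varepsilon$-witness, first erase it and write the vector of Lemma 3.

Put $K=4e^{4\pi/\sqrt\varepsilon}$. Suppose a unit vector $y$ is written when the eigenvalue is $\mu_0$ and is later erased. Its quadratic form starts at $(1-\varepsilon/2)\mu_0$ or more. At erasure it is below $(1-\varepsilon)(1+\varepsilon/4)\mu_0$, so it has dropped by at least $\varepsilon\mu_0/4$.

Edges inserted in between contribute nonnegatively. An edge present when $y$ was written has weight at most $\mu_0/2$, so deleting it removes at most $2\mu_0\|y\|_\infty^2$. Hence at least $\varepsilon|\operatorname{supp}y|/(8K)$ updates have occurred. They pay for writing and erasing $y$ at $O(K/\varepsilon)$ each.

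The last vector in an array has support at most twice the total number of updates. Each array therefore costs $O(K/\varepsilon)$ amortized writes. Summing over the arrays proves the theorem. $\blacksquare$

## H. Proofs of Theorem 5 and Corollary 2

Let $\varepsilon_1$ be a small constant multiple of $\varepsilon$. Maintain $Q$ and $c$ exactly, and keep the strengths in a heap.

**Weight scales.** Run one instance for each power of two $\Lambda\ge1$, up to twice the largest possible strength. There are $O(\log n)$ instances.

While $s_{\max}>\Lambda$, instance $\Lambda$ only buffers updates. When $s_{\max}\le\Lambda$ again, it applies the net changes, deletions first. Its graph thus always has strengths at most $\Lambda$. Its update sequence is fixed in advance and is no longer than the original.

The instance divides all weights by $2\Lambda$. We answer from the least $\Lambda\ge s_{\max}$, where the scaled eigenvalue exceeds $1/4$. Additive error $O(\varepsilon_1)$ in each instance is therefore enough.

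**Degree reduction.** Let $\tau=\varepsilon_1^2/(C\log n)$ for a large constant $C$. Keep an inserted edge of weight $w$ independently with probability $\min\{1,w/\tau\}$, and give it weight $\max\{w,\tau\}$.

The matrix Bernstein inequality (Tropp, 2012) states that independent centered symmetric $n\times n$ matrices $\mathbf Y_e$ of norm at most $R$ satisfy

$$\Pr\Big[\big\|\textstyle\sum_e\mathbf Y_e\big\|\ge u\Big]\le2n\exp\Big(-\frac{u^2}{2v+2Ru/3}\Big),\qquad v=\big\|\textstyle\sum_e\mathbb E\mathbf Y_e^2\big\|.$$

For the sampling errors of the edge Laplacians, we may take $R=2\tau$, and $v\le2\tau\|\mathbf L\|\le2\tau$. By a union bound, with high probability sampling changes the Laplacian by at most $\varepsilon_1$ in norm at all times. The sampled graph then has strengths at most 1 and degrees at most $1/\tau$. Fix such a sample. From now on, $\mathbf L$ and $\mu$ refer to it.

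**Correctness of the levels.** Run Algorithm 1 with $\beta=\sqrt{\varepsilon_1/134}$. Let $m=\max_i\|\mathbf M_i\|$, where empty matrices have norm 0. The matrix $\mathbf M_i$ comes from the edges present at time $t_i$ and not deleted since. Hence $0\preceq\mathbf M_i\preceq\mathbf L[B_i]$, and $m\le\mu$.

For the reverse inequality, note that $t=t_0\ge t_1\ge\dots\ge t_r$, and that every node touched after $t_i$ lies in $X_0\cup\dots\cup X_{i-1}$. Let $z_0$ be a top unit eigenvector of $\mathbf L$. For $i=0,\dots,r-1$, split $z_i$ into $y_i$ and $z_{i+1}$ by Lemma 2, applied to $X_i$ in the graph at time $t_i$. Here $X_i=\emptyset$ if $t_i=0$. Put $y_r=z_r$.

By induction, $z_i$ vanishes on all nodes touched after $t_i$. So three graphs give the same quadratic form on vectors supported in $\operatorname{supp}z_i$: the current graph, the graph at time $t_i$, and the graph of edges surviving from time $t_i$.

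It follows that $y_i^\top\mathbf Ly_i\le m\|y_i\|^2$. For $i<r$ this uses $\operatorname{supp}y_i\subseteq B_i$. For $i=r$ it uses the fact that the nodes of $\operatorname{supp}y_r\setminus B_r$ are isolated. Summing the $r$ splitting inequalities gives

$$\mu\le m\sum_{i\le r}\|y_i\|^2+67\beta^2\sum_{i<r}\big(\|y_i\|^2+1/r\big)\le m+\varepsilon_1.$$

**Deletions within a level.** We use the restarted power method of Adil and Saranurak (2024), with a short trace argument that suffices here. Consider a nonempty level between two rebuilds. Put $\mathbf A=\mathbf I+\mathbf M_i$. This matrix only decreases, and its spectrum lies in $[1,3]$. Let $p$ be the least even integer with $p\ge\ln n/\varepsilon_1$.

A phase starts with the current matrix $\mathbf A_0$. Draw $\ell=O(\varepsilon_1^{-2}\log n)$ fresh standard Gaussian vectors $g_j$, and store $x_j=\mathbf A_0^{p/2}g_j$. Maintain the numbers $x_j^\top\mathbf Ax_j$ and their mean $J$, at cost $O(\ell)$ per deletion. Report the $x_j$ with the largest Rayleigh quotient. Start a new phase when $J$ falls below $1-4\varepsilon_1$ times its initial value.

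For a fixed positive semidefinite $\mathbf Y$, the mean of $O(\varepsilon_1^{-2}\log(2/\delta))$ independent samples $g^\top\mathbf Yg$ lies in $(1\pm\varepsilon_1)\operatorname{tr}\mathbf Y$ with probability at least $1-\delta$ (Avron and Toledo, 2011). Future matrices are independent of the fresh vectors. A union bound over the polynomially many phases and times therefore gives, with high probability,

$$J\in(1\pm\varepsilon_1)\operatorname{tr}(\mathbf A_0^p\mathbf A),\qquad\tfrac1\ell\textstyle\sum_j\|x_j\|^2\in(1\pm\varepsilon_1)\operatorname{tr}\mathbf A_0^p.$$

By the power mean inequality, the reported quotient during a phase is at least

$$(1-O(\varepsilon_1))\frac{\operatorname{tr}\mathbf A_0^{p+1}}{\operatorname{tr}\mathbf A_0^p}\ge(1-O(\varepsilon_1))\,n^{-1/p}\|\mathbf A_0\|\ge\|\mathbf A\|-O(\varepsilon_1).$$

After subtracting 1, the best level thus estimates $\mu$ within $O(\varepsilon_1)$. Since $\mathbf M_i\preceq\mathbf L[B_i]$, its vector also has Rayleigh quotient at least $\mu-O(\varepsilon_1)$ for $\mathbf L$. Undoing the sampling and scaling gives the required estimate and witness.

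To count phases, take an orthonormal eigenbasis $v_j$ of $\mathbf A$ with eigenvalues $\lambda_j$. Jensen's inequality and $\mathbf A\preceq\mathbf A_0$ give

$$\operatorname{tr}(\mathbf A_0^p\mathbf A)=\sum_j\lambda_j\,v_j^\top\mathbf A_0^pv_j\ge\sum_j\lambda_j\,(v_j^\top\mathbf A_0v_j)^p\ge\operatorname{tr}\mathbf A^{p+1}.$$

So at the end of a phase,

$$\operatorname{tr}\mathbf A^{p+1}\le\frac{(1-4\varepsilon_1)(1+\varepsilon_1)}{1-\varepsilon_1}\operatorname{tr}\mathbf A_0^{p+1}\le(1-\varepsilon_1)\operatorname{tr}\mathbf A_0^{p+1}.$$

This trace stays between $|B_i|$ and $3^{p+1}|B_i|$. Hence there are $O(p/\varepsilon_1)$ phases, each with setup cost $O(p\ell|B_i|/\tau)$.

**Running time.** For $i<r$ we have $|X_i|\le2b^{i+1}$. Lemma 2 then makes at most $8b^{i+1}/\eta$ probes, each returning at most $1/\tau$ edges. Building the level and running all its phases costs $(b^{i+1}/\eta)\operatorname{poly}(\log n/\varepsilon)$, once every $b^i$ updates. Level $r$ costs $n\operatorname{poly}(\log n/\varepsilon)$, once every $b^r\ge n$ updates.

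Summing over levels and scales, the amortized time is

$$(b/\eta)\operatorname{poly}(\log n/\varepsilon)=n^{1/r}(4r)^{O(1/\sqrt\varepsilon)}\log^{O(1)}n.$$

This proves Theorem 5.

For Corollary 2, let $a_n=\sqrt{\varepsilon(n)}\,\log_2n$. If $a_n\to\infty$, take $r=\lceil a_n\rceil$. The time is then $n^{O(\log a_n/a_n)}\log^{O(1)}n=n^{o(1)}$. Otherwise $a_n$ is bounded along a subsequence, on which Theorem 3 forces $n^{\Omega(1)}$ writes per update. $\blacksquare$
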